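# The Price of Detecting Incorrect Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bias-evaluating learner must either return an accurate hypothesis or report that the target lies outside its concept class. Chrisman showed that any *pac*-learner acquires this ability when a hold-out test is appended to it. This paper asks how much accuracy the ability must cost, by any method, when the number $m$ of examples is held fixed.

In the worst case the price is $m^{-1/3}$, up to logarithmic factors, for every fixed error level $\epsilon<1/2$ and every inverse-polynomial failure probability $\delta\le m^{-1/6}$. A hold-out of about $m^{2/3}$ examples achieves this. For a suitable concept class nothing does better, even with full knowledge of the class, a free choice of hypothesis, and unlimited computation.

## 1 Introduction

The guarantees of the Valiant framework [Valiant 84] lapse when the target is not in the assumed concept class. [Chrisman 89] removed this weakness by allowing the learner to report a bad bias. His construction runs a given learner at a stricter accuracy $\psi\epsilon$ and tests the result on fresh examples, with $\psi$ left to be tuned. Is this expense a feature of the construction, or must every bias-evaluating algorithm pay it?

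Sometimes there is little to pay. If the class contains every concept, the bias cannot be wrong. If it contains one concept, all $m$ examples can be used for testing. In general one might expect a loss in accuracy of about $m^{-1/2}$. That is the precision available if every example can serve for both training and testing, as cross-validation tries to arrange. The evaluator also seems well placed: it knows the class, it may replace the learner by a more stable one, and it only has to match a *worst-case* guarantee.

This expectation is wrong. For every fixed $\epsilon<1/2$, I construct a class that $m$ examples suffice to learn to error $\epsilon$ under every distribution. Yet no bias-evaluating algorithm with failure probability $m^{-1/6}$ reaches error $\epsilon+\tilde\Omega(m^{-1/3})$, even with $\tilde\Omega(m^{2/3})$ additional examples. A variant of Chrisman's construction matches this bound for every class.

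Section 2 gives the definitions. Section 3.1 proves the upper bound, Sections 3.2–3.4 prove the lower bound, and Section 3.5 explains the exponent informally. Related work is discussed in Section 4.

## 2 The Bias-Evaluation Framework

A concept is a function from a finite instance space to $\{-1,+1\}$. Examples are drawn independently from an unknown distribution $D$ and labeled by a target $c$. The error of a hypothesis $h$ is $\mathit{diff}_D(h,c)=\Pr_D[h(x)\ne c(x)]$. Algorithms may be randomized, are defined on all samples, and may output any concept. Only examples are counted, not time.

**Definition 1** *An $(m,\epsilon,\delta)$-learner for $C$ uses at most $m$ examples. For every $c\in C$ and every $D$, with probability at least $1-\delta$ it outputs a hypothesis of error at most $\epsilon$.*

**Definition 2 (after Chrisman 89)** *An $(m,\epsilon,\delta)$-evaluator for $C$ is an $(m,\epsilon,\delta)$-learner for $C$ that may report a bad bias in place of a hypothesis. For every $c\notin C$ and every $D$, it must with probability at least $1-\delta$ either report a bad bias or output a hypothesis of error at most $\epsilon$.*

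Thus, whatever the target, an evaluator outputs a hypothesis of error above $\epsilon$ with probability at most $\delta$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of logarithms.

## 3 The Price of Bias Evaluation

### 3.1 Paying with a Hold-Out

A learner that needs $m$ examples may fail badly on fewer, so the test examples cannot simply be withheld. The algorithm in Figure 1 replaces them by copies of a single example.

> Given a learner $A$, put $\alpha=(\ln(8/\delta)/m)^{1/3}$.
>
> 1. Draw one example $(x_0,y_0)$.
> 2. Mark each of $m$ positions independently with probability $\alpha$. If fewer than $\alpha m/2$ are marked, report a bad bias.
> 3. Fill the marked positions with $(x_0,y_0)$ and the others with fresh examples. Run $A$ to obtain $h$.
> 4. Test $h$ on $\lceil\alpha m/4\rceil$ fresh examples. Output $h$ if its observed error is at most $\epsilon+(2+\sqrt2)\alpha$. Otherwise report a bad bias.

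Figure 1: A hold-out that uses no additional examples

**Theorem 1** *If $C$ has an $(m,\epsilon,\delta/2)$-learner, then it has an $(m,\ \epsilon+5(\ln(8/\delta)/m)^{1/3},\ \delta)$-evaluator.*

**Proof:** Assume $\alpha<1/5$ and $\epsilon<1$, since otherwise the claim is trivial. Then $\alpha m\ge25\ln(8/\delta)\ge50$, so at most $m$ examples are used. Step 2 stops with probability at most $e^{-\alpha m/8}\le\delta/4$.

By Hoeffding's inequality, the observed error is within $\sqrt2\alpha$ of the true error except with probability $\delta/4$. When it is, any hypothesis that is output has error at most $\epsilon+5\alpha$.

Now suppose $c\in C$. Given $x_0$, the marking and filling procedure generates an independent sample from $(1-\alpha)D+\alpha\mathbf 1_{x_0}$. So, except with probability $\delta/2$, we have $\mathit{diff}_D(h,c)\le\epsilon/(1-\alpha)\le\epsilon+2\alpha$, and an accurate test accepts $h$. The three failure probabilities sum to $\delta$. □

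### 3.2 A Class of Thin Slabs

Let $n$ be large, and fix the parameters of Figure 2.

| Parameter | Role |
|---|---|
| $\ell=\ln n$ | |
| $b=\lceil n^{2/3}\ell\rceil$, $\ \gamma=\ell/\sqrt b$ | size and precision of a small batch |
| $k=\lceil n^{2/3}\ell^3\rceil$ | number of undetermined dimensions |
| $r=n-k$, $\ s=r-3b$ | numbers of positive examples |
| $\eta=n^{-2}$, $\ p=\Pr[\lvert\mathcal N(0,1)\rvert\le\eta]$ | half-width and measure of a slab |
| $N=n^{14}$, $\ K=\lceil p^{-r}\rceil$ | numbers of instances and concepts |
| $\lambda=n^{-1/3}\ell^{-10}$ | the learner's advantage |

Figure 2: Notation

Let $X=\{1,\dots,N\}$. Give each $x\in X$ an independent standard Gaussian vector $z_x\in\mathbb R^n$, and draw $v_1,\dots,v_K$ independently and uniformly from the unit sphere. Define
$$c_v(x)=+1\iff|\langle v,z_x\rangle|\le\eta,\qquad C_n=\{c_{v_1},\dots,c_{v_K}\}.$$
The probabilities in the next three lemmas refer to this construction. Their proofs use the fact that there are only $e^{O(n\ell)}$ sets of at most $2n$ instances.

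For $T\subseteq X$, let $Z_T$ be the matrix with rows $z_x$, $x\in T$. Let $P_T$ be the orthogonal projection onto the span of the eigenvectors of $Z_T^\top Z_T$ with eigenvalue at most 1.

**Lemma 1** *With probability $1-o(1)$, every $x$ has $\|z_x\|\le2\sqrt n$, and the following hold for every set $T$ of $s$ instances, where $P=P_T$.*

1. *$P$ has rank at most $3k$.*
2. *There is a set $E_T$ of at most $3n$ instances such that all distinct $x,x'\notin T\cup E_T$ satisfy $\|Pz_x\|^2\le4k$ and $\langle Pz_x,Pz_{x'}\rangle^2\le k\ell^2$.*
3. *For every symmetric $F=PFP$ of Frobenius norm at most 1, at most $n^{7/6}\ell^8$ instances $x\notin T$ have $|z_x^\top Fz_x-\operatorname{tr}F|>2n^{1/6}$.*

**Proof:** The bound on $\|z_x\|$ follows from a union bound.

For part 1, fix $T$. Let $\sigma_1,\dots,\sigma_s$ be the singular values of $Z_T$, and put $\tau=k/(4\sqrt n)$. The function $G=(\sum_i(\tau-\sigma_i)_+^2)^{1/2}$ is 1-Lipschitz in $Z_T$ for the Frobenius norm. By [Davidson & Szarek 01, Theorem II.13],
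$$\Pr[\min_i\sigma_i\le\sqrt n-\sqrt s-t]\le e^{-t^2/2}.$$
Since $\sqrt n-\sqrt s\ge2\tau$, the median of $G$ is 0. If the rank exceeds $3k$, then at least $k$ of the $\sigma_i$ are at most 1, so $G\ge\sqrt k(\tau-1)$. By Gaussian concentration this has probability $e^{-\Omega(k^3/n)}=e^{-\Omega(n\ell^9)}$, which survives a union bound over $T$.

For the other parts, condition on the vectors of $T$ and assume part 1. The remaining vectors are still independent Gaussians.

An instance violates $\|Pz_x\|^2\le4k$ with probability $e^{-\Omega(k)}$. Call a pair *bad* if both members satisfy this norm bound but their inner product is too large. A pair is bad with probability at most $2e^{-\ell^2/8}$. Hence the probability of $n$ norm violations, or of $n$ disjoint bad pairs, is $e^{-\Omega(n\ell^2)}$. Take $E_T$ to consist of the norm violations and a maximal family of disjoint bad pairs. This proves part 2.

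For part 3, take a $1/n$-net of the matrices $F$, of size at most $(3n)^{9k^2}=e^{O(n^{4/3}\ell^7)}$. Moving $F$ to the net changes each $z_x^\top Fz_x-\operatorname{tr}F$ by at most 5. For fixed $F$, this quantity exceeds $n^{1/6}$ in absolute value with probability $e^{-\Omega(n^{1/6})}$, by the Hanson–Wright inequality. The probability that this happens for $n^{7/6}\ell^8$ instances is $e^{-\Omega(n^{4/3}\ell^8)}$. Take a union bound over the net and over $T$. □

**Lemma 2** *With probability $1-o(1)$ the following hold.*

1. *For every set $T$ of $r+\lceil n^{3/5}\rceil$ instances, fewer than $n$ of the $c_{v_i}$ are positive on all of $T$.*
2. *For all disjoint $T,J$ with $|T|=s$ and $|J|\le5k$, fewer than $n$ of the $c_{v_i}$ are positive on all of $T$ and have $|\langle v_i,z_x\rangle|\le1/100$ for at least $k$ instances $x\in J$.*

**Proof:** Let $U$ be a set of $j\le n-b$ instances. Then $\det(Z_UZ_U^\top)$ is a product of independent $\chi^2_d$ variables, for $d=n-j+1,\dots,n$. Put $q=\lceil\sqrt n\rceil$. Since $E(\chi^2_d)^{-q}\le(d-2q)^{-q}$, Markov's inequality shows that the determinant is below $e^{-q\ell^2}\prod_d(d-2q)$ with probability at most $e^{-n\ell^2}$. So with probability $1-o(1)$, every such $U$ satisfies
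$$\det(Z_UZ_U^\top)\ge e^{-O(\sqrt n\ell^2)}\,n!/(n-j)!.$$

Let $W$ be the set of unit vectors $u$ with $|\langle u,z_x\rangle|\le\eta_x$ for all $x\in U$, for given numbers $\eta_x$. Write $\omega_d$ for the volume of the unit ball in $\mathbb R^d$. The cone $\{tu:0\le t\le1,\ u\in W\}$ lies in the product of a parallelepiped in the row space of $Z_U$ and a unit ball in its orthogonal complement. By Stirling's formula, $\omega_d$ equals $(2\pi)^{d/2}/\sqrt{d!}$ up to a polynomial factor. The uniform measure of $W$ is therefore at most
$$\frac{\omega_{n-j}\prod_x2\eta_x}{\omega_n\det(Z_UZ_U^\top)^{1/2}}\le e^{O(\sqrt n\ell^2)}\prod_{x\in U}\eta_x\sqrt{2/\pi}.$$
Note that $\eta\sqrt{2/\pi}\le pe^{\eta^2/2}$.

Given the $z_x$, the expected number of qualifying $v_i$ in part 1 is thus at most $e^{O(\sqrt n\ell^2)}p^{n^{3/5}}$. In part 2, summing over the $k$-subsets of $J$, it is at most $2^{5k}e^{O(b\ell)}100^{-k}$. Both are at most $e^{-n^{3/5}}$, because $b\ell=o(k)$. So $n$ of the $v_i$ qualify with probability at most $e^{-n^{8/5}}$. Take a union bound over $T$ and $J$. □

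For a sequence $y$ of labels, consider two ways to supply the instances. In the *planted* experiment, choose $i$ uniformly from $\{1,\dots,K\}$ and draw each instance uniformly from those to which $c_{v_i}$ gives the required label. In the *null* experiment, draw each instance uniformly from $X$.

**Lemma 3** *With probability at least $1/2$, for every $y$ of length at most $3n$ with at most $r$ positive labels, every randomized test satisfies*
$$\Pr_{\rm planted}[\text{accept}]\le2(n/k)^{1/4}\Pr_{\rm null}[\text{accept}]^{1/2}.$$

**Proof:** Let $p_i$ be the fraction of $X$ on which $c_{v_i}$ is positive, and $p_{ii'}$ the fraction on which both $c_{v_i}$ and $c_{v_{i'}}$ are. By Hoeffding's inequality, with probability $1-o(1)$ all these fractions are within $n^{-6}$ of their Gaussian expectations. Put $t_{ii'}=\langle v_i,v_{i'}\rangle$. Bounding a bivariate Gaussian density by its maximum gives, for $i\ne i'$,
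$$\frac{p_{ii'}}{p_ip_{i'}}\le\frac{1+O(n^{-2})}{(1-t_{ii'}^2)^{1/2}}.$$
For $i=i'$ the ratio is at most $(1+O(n^{-2}))/p$. The corresponding ratio for a negative label is at most $1/(1-p_i)=1+O(n^{-2})$. So the likelihood ratio $\Lambda$ of the planted to the null experiment satisfies
$$E_{\rm null}\Lambda^2\le(1+o(1))\Big(\frac{p^{-r}}K+\frac1{K^2}\sum_{i\ne i'}(1-t_{ii'}^2)^{-r/2}\Big).$$

The density of $t_{ii'}$ is proportional to $(1-t^2)^{(n-3)/2}$. Each summand therefore has expectation
$$\frac{B(1/2,(k-1)/2)}{B(1/2,(n-1)/2)}=(1+o(1))\sqrt{n/k},$$
where $B$ is the beta function. By Markov's inequality, the bound on $E_{\rm null}\Lambda^2$ is at most $4\sqrt{n/k}$ with probability at least $2/3$. That bound does not depend on $y$. The Cauchy–Schwarz inequality finishes the proof. □

From now on, fix vectors for which Lemmas 1–3 all hold.

### 3.3 Learning the Slabs

"With high probability" (whp) will mean with failure probability $n^{-\omega(1)}$, uniformly over the target and $D$. For a sample of size between $n$ and $O(n)$, and any fixed set of instances, the following hold whp.

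- **(S1)** Every $x$ with $D(x)>\ell^2/n$ is drawn.
- **(S2)** The number of distinct instances drawn from the set is within $\tilde O(\sqrt n)$ of its mean.
- **(S3)** The undrawn mass of the set is within $\tilde O(n^{-1/2})$ of its mean.

The first is a union bound. The other two follow from McDiarmid's inequality, applied in (S3) to the instances of mass at most $\ell^2/n$.

For $h:X\to[-1,1]$, write $\mathit{cor}(h)=E_D[c(x)h(x)]$. A concept $h$ has error $(1-\mathit{cor}(h))/2$. Norms and inner products of matrices are Frobenius.

> Put $\beta=2k\ell^2$ and $R=n^{1/3}\ell^9$.
>
> 1. Draw $2r-4b$ examples. Let $H$ be the set of instances seen, $T$ the first $s$ distinct positive instances, and $J$ the negative instances among the first $5k$ examples. Put $P=P_T$ and $Q=X\setminus(H\cup E_T)$. Define $\phi_x=(Pz_x)(Pz_x)^\top-P$ for $x\in Q$, and $\phi_x=0$ otherwise. Define $\kappa(x,x')=\langle\phi_x,\phi_{x'}\rangle$ for $x\ne x'$, and $\kappa(x,x)=0$.
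> 2. Form the *candidates*: the constants $0,\pm1$, the functions $\pm\kappa(\cdot,x')/\beta$ for $x'\in X$, and the concepts described in part 2 of Lemma 2. Overwrite each on $H$ with the observed labels. (If $T$ does not exist, take $Q=\emptyset$ and use only the constants.)
> 3. Draw $b$ examples. If some candidate has empirical correlation at least $2\gamma$ on them, call it $h$ and go to step 5.
> 4. Draw $b$ examples $(x_i,y_i)$ and put $f(x)=\frac1b\sum_iy_i\kappa(x,x_i)$. Let $h$ equal the observed labels on $H$, and $f/R$ clipped to $[-1,1]$ elsewhere.
> 5. Output a concept obtained by rounding each $h(x)$ independently to $\pm1$ with mean $h(x)$.

Figure 3: A learner for $C_n$

By Lemma 1, $\|\phi_x\|^2\le17k^2$ and $|\kappa|\le k\ell^2+11k\le\beta$. In particular, all candidates take values in $[-1,1]$.

**Lemma 4** *For every target in $C_n$ and every $D$, the algorithm of Figure 3 uses at most $2r-2b$ examples and whp has error at most $1/2-\lambda$.*

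**Proof:** Let the target be $c=c_v$, and put $\rho=\sum_xD(x)\min(1,nD(x))$. The expectation of $D(H)$ lies between $\rho/2$ and $2\rho$. By (S1) and (S3), whp
$$D(H)\ge\rho/2-\tilde O(n^{-1/2}),\qquad\sum_{x\notin H}D(x)^2\le\ell^2\rho/n.\tag{1}$$
By the second bound and Hoeffding's inequality, rounding whp changes the correlation by $\tilde O(n^{-1/2})$. It therefore suffices to show that $\mathit{cor}(h)\ge3\lambda$.

There are polynomially many candidates, so whp all estimates in step 3 are accurate to within $\gamma$. Any candidate selected then has correlation at least $\gamma\ge3\lambda$. Moreover, one is selected whenever some candidate has correlation above $3\gamma$.

*Distributions handled by a candidate.* If $\rho>8\gamma$, the overwritten constant 0 has correlation $D(H)>3\gamma$. If $|E_Dc|>3\gamma$, one of the other constants has correlation above $3\gamma$. So assume
$$\rho\le8\gamma,\qquad|E_Dc|\le3\gamma.\tag{2}$$
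The expected number of repeated draws in step 1 is at most $4n\rho=o(b)$. By (S2), the actual number is $o(b)$ whp. Whp there are at least $r-2b-o(b)$ positive draws, so $T$ exists.

Call a negative instance *near* if $|\langle v,z_x\rangle|\le1/100$, and *far* otherwise. If the near negatives have mass at least $1/4$, then whp $J$ contains $k$ of them, and the target itself is a candidate. So assume they have mass below $1/4$. By (2), the far negatives then have mass at least $1/4-o(1)$.

Now fix an outcome of step 1 for which (S1) and (1) hold, $T$ exists, and every candidate has correlation at most $3\gamma$. It remains to analyze step 4. Define
$$g(x')=E_{x\sim D}[c(x)\kappa(x,x')],\qquad\mu=E_D[c(x)\phi_x],\qquad a=\|\mu\|^2.$$
The candidates $\pm\kappa(\cdot,x')/\beta$ have correlations $D(H)\pm g(x')/\beta$. Hence
$$D(H)\le3\gamma,\qquad|g(x')|\le3\gamma\beta=\tilde O(n^{1/3})\quad\text{for all }x'.\tag{3}$$

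*The signal.* Put $\bar v=Pv$. By the definition of $P$, we have $\|v-\bar v\|\le\|Z_Tv\|\le\eta\sqrt n$. So $\langle\bar v,z_x\rangle$ is within $2/n$ of $\langle v,z_x\rangle$ for every $x$. By (1), (3) and Cauchy–Schwarz,
$$D(X\setminus Q)\le3\gamma+\sqrt{3\ell^2\rho}=o(1).$$
Therefore
$$-\bar v^\top\mu\bar v=-E_D[c\,\mathbf 1_Q\langle\bar v,z_x\rangle^2]+\|\bar v\|^2E_D[c\,\mathbf 1_Q]\ge\tfrac14\cdot10^{-4}-o(1).$$
Here the far negatives supply the main term, the near negatives can only add to it, and the positives and the last expectation contribute $o(1)$. It follows that $a\ge10^{-10}$.

*The noise.* For $x\in Q$,
$$g(x)=\langle\mu,\phi_x\rangle-D(x)c(x)\|\phi_x\|^2,\qquad\langle\mu,\phi_x\rangle=z_x^\top\mu z_x-\operatorname{tr}\mu,$$
and $g=0$ outside $Q$. So (1) gives
$$E_D[cg]\ge a-17k^2\ell^2\rho/n.\tag{4}$$

Apply part 3 of Lemma 1 to $F=\mu/\sqrt a$. By (1), (2) and Cauchy–Schwarz, its exceptional instances in $Q$ have mass at most $(n^{7/6}\ell^8\cdot\ell^2\rho/n)^{1/2}=\tilde O(n^{-1/12})$. Using (3) on these instances,
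$$E_Dg^2\le\tilde O(n^{-1/12}n^{2/3})+8n^{1/3}a+2(17k^2)^2\sum_{x\in Q}D(x)^3.$$
The last term is $\tilde O(n^{1/3})$ by (S1), (1) and (2). Thus $E_Dg^2=\tilde O(an^{7/12})$.

Since $b\ge n^{2/3}$, Bernstein's inequality with (3) and (4) shows that, except with probability $e^{-\tilde\Omega(n^{1/12})}$,
$$E_D[cf]=\frac1b\sum_iy_ig(x_i)\ge\frac a2-\frac{17k^2\ell^2\rho}n.$$

*The correlation.* By Hoeffding's inequality, whp $|f(x)-g(x)|\le\gamma\beta$ for all $x$. Then $|f|\le4\gamma\beta\le R$, so no clipping occurs. As $f$ vanishes on $H$,
$$\mathit{cor}(h)=D(H)+\frac{E_D[cf]}R\ge\frac a{2R}+\rho\Big(\frac12-\frac{17k^2\ell^2}{nR}\Big)-\tilde O(n^{-1/2}).$$
The term in parentheses is $1/2-O(1/\ell)$, which is positive. Also $a/(2R)\ge10^{-10}\ell\lambda/2$. So $\mathit{cor}(h)\ge3\lambda$ for large $n$. □

**Lemma 5** *For $2r\le j=O(n)$, there is a learner for $C_n$ that uses $j$ examples and whp has error at most $(r+O(n^{3/5}))/j$.*

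**Proof:** Set aside $\lceil\sqrt n\rceil$ examples, leaving $j'$. Suppose first that these $j'$ contain $r+\lceil n^{3/5}\rceil$ distinct positive instances. By Lemma 2, fewer than $n$ concepts are consistent with them. Output one that is also consistent with the examples set aside. Whp its error is at most $\ell^2/\sqrt n$.

Otherwise, output the concept that is positive exactly on the positive instances among the $j'$. Its error is the undrawn positive mass. Since $j't(1-t)^{j'}\le1-(1-t)^{j'}$ for $t\in[0,1]$, the expectation of this mass is at most $1/j'$ times the expected number of distinct positives. Apply (S2) and (S3). □

### 3.4 Extending to Every Accuracy

Lemma 4 concerns error near $1/2$. To reach a smaller error we will add a second class to the slabs. It must make every example spent on the slabs cost the adversary some error elsewhere. Otherwise the adversary could cancel the advantage in Lemma 4 by adding negative examples.

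It is convenient to use *Poisson sampling*. Each instance $x$ has a weight $w_x\ge0$ and independently appears $\mathrm{Poisson}(w_x)$ times. The *loss* of a hypothesis is the total weight of the instances it misclassifies. Write $|w|=\sum_xw_x$.

**Lemma 6** *For every $\epsilon>0$ there are a finite class $C_0$, numbers $\theta\in(0,1/4]$ and $\nu>0$, and a distribution $\pi$ on pairs $(c,w)$ with $c\in C_0$ and $|w|$ bounded, such that the following hold with $\bar w=E_\pi|w|$ and $\bar e=\nu+\theta\bar w$.*

1. *Some learner, correct on the instances it has seen, has expected loss at most $\nu+\theta|w|$ for all $c\in C_0$ and all $w$.*
2. *The least expected loss of any learner under $\pi$ is $\bar e$.*
3. *$\bar e\le\epsilon\bar w/2$.*

**Proof:** Let $Y$ be the set of non-root nodes of a complete $q$-ary tree of depth $d$. Each concept of $C_0$ is positive exactly on one root-to-leaf path. The *closure rule* predicts positive on the deepest positive node seen and on its ancestors. Its expected loss is at most $\int_0^{|w|}e^{-t}dt=1-e^{-|w|}$.

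Give every node weight $u$ and choose the path uniformly. The posterior is then uniform over the consistent paths. Let $q\to\infty$ with $u$ and $d$ fixed. By the law of large numbers, with probability tending to 1, at least a fraction $e^{-ud}/2$ of the paths through the deepest positive node seen (or the root) remain consistent. Every node below it then has posterior probability at most $2e^{ud}/q<1/2$ of being positive, so the closure rule is optimal. The least expected loss therefore tends to $u\sum_{i=1}^de^{-ui}$. Given $\xi>0$, fix $u,d,q$ so that the least expected loss is at least $1-\xi$.

Consider the game whose payoff is expected loss minus $\theta|w|$. The adversary chooses $(c,w)$ with $|w|\le|Y|/\theta$. The learner chooses a map from labeled count vectors to prediction probabilities that is correct on the instances seen. These maps form a compact convex set in the product topology. The payoff is continuous, and affine in the map. The minimax theorem supplies a value $\nu$, an optimal learner, and an optimal prior $\pi$. For small $\theta$, the previous paragraph gives $\nu\ge1-2\xi$.

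This proves part 2, since being correct on seen instances never hurts. It also proves part 1 for $|w|\le|Y|/\theta$. For larger $w$, the expected loss is at most $\sum_xw_xe^{-w_x}\le|Y|\le\theta|w|$.

Finally, the closure rule and Jensen's inequality give $1-2\xi\le\bar e\le1-e^{-\bar w}$. So $\bar e\le1$ and $\bar w\ge\ln(1/(2\xi))$. Taking $\xi$ small proves part 3. □

**Theorem 2** *Fix $\epsilon\in(0,1/2)$ and $A>0$. For every sufficiently large $m$, with $\Delta=m^{-1/3}(\ln m)^{-11}$, there is a finite class $C$ such that*

1. *$C$ has an $(m,\epsilon,m^{-A})$-learner, and*
2. *$C$ has no $(\lceil(1+\Delta)m\rceil,\ \epsilon+\Delta,\ m^{-1/6})$-evaluator.*

**Proof:** Take the objects of Lemma 6. Choose integers $r$ and $M$ with
$$2r+M\bar w=(1+2\Delta)m+O(1),\qquad r+M\bar e=(\epsilon+3\Delta)m+O(1).\tag{5}$$
Because $\bar e/\bar w<\epsilon<1/2$, both are positive and of order $m$. Every large integer $r$ equals $n-k$ for some $n$, so choose $n$ accordingly. The instance space is the disjoint union of $X$ and $M$ copies of $Y$. A concept of $C$ consists of any concept of $C_n$ on $X$ and any concept of $C_0$ on each copy.

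*Part 1.* Put $m'=m-m^{3/5}$ and draw $\mathrm{Poisson}(m')$ examples, giving up in the negligible event that this exceeds $m$. This is Poisson sampling with $w=m'D$. Let $w_X$ be the weight of $X$.

On each copy of $Y$, use the learner of Lemma 6. The losses are independent. Whp every instance of weight above $\ell^2$ is seen, so each loss is at most $|Y|\ell^2$. By Hoeffding's inequality applied to the truncated losses, their sum is whp at most
$$M\nu+\theta(m'-w_X)+\tilde O(\sqrt m).$$

Let $j$ be the number of examples in $X$. Whp $j=w_X\pm\tilde O(\sqrt m)$. Given $j$, these examples are independent draws from $D$ conditioned on $X$. There are three cases.

- If $j<2r-2b$, predict their majority label throughout $X$. The loss is whp at most $j/2+\tilde O(\sqrt m)$.
- If $2r-2b\le j\le2r+\lambda n$, use Lemma 4. The loss is whp at most $j(1/2-\lambda)+\tilde O(\sqrt m)$.
- If $j>2r+\lambda n$, use Lemma 5. The loss is whp at most $r+O(m^{3/5})$.

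The three main terms fall below $\theta j+(1-2\theta)r$ by at least $b/2$, $\lambda n/2$ and $\theta\lambda n$ respectively. So whp the total loss is at most
$$\theta m+(1-2\theta)r+M\nu-\theta\lambda n+O(m^{3/5})\le(\epsilon+3\Delta)m-\theta\lambda n+O(m^{3/5}),$$
using $m\le2r+M\bar w$ and (5). Since $\Delta m=o(\lambda n)$, the loss is at most $\epsilon m'$. That is, the error is at most $\epsilon$.

*Part 2.* Suppose that such an evaluator exists. Consider two random learning problems. In both, each copy of $Y$ receives an independent pair $(c,w)\sim\pi$, and $X$ receives total weight $2r-m^{3/5}$.

- In the *planted* problem, the target on $X$ is a uniformly chosen $c_{v_i}$. Half the weight is spread evenly over its positive instances and half over its negative instances.
- In the *null* problem, the target on $X$ is a uniformly random function. The weight is spread evenly over $X$.

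Draw a Poisson sample, order it at random, and give the evaluator the first $\lceil(1+\Delta)m\rceil$ examples. Whp $|w|=(1+2\Delta)m\pm O(m^{3/5})$, so there are enough. Given the problem, these are independent examples from $D=w/|w|$.

In the null problem, condition on the whole sample and on the evaluator's output. The unseen labels in $X$ are independent fair signs, so any hypothesis output has loss at least $r-O(m^{3/5})$ on $X$ whp. The pairs $(c,w)$ of the copies are still independent. On each copy, the conditional expected loss is at least the least posterior loss given that copy's sample. These least posterior losses are themselves independent and bounded, with mean $\bar e$. Two applications of Hoeffding's inequality give a loss of at least $M\bar e-\tilde O(\sqrt m)$ on the copies whp.

By (5), whp any hypothesis output in the null problem therefore has error at least
$$\frac{\epsilon+3\Delta}{1+2\Delta}-O(m^{-2/5})>\epsilon+\Delta.$$
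So in the null problem the evaluator outputs a hypothesis with probability at most $m^{-1/6}+n^{-\omega(1)}$.

In the planted problem, the labels of the examples in $X$ are a Poisson number of independent fair signs. Whp there are at most $3n$ of them, and at most $r$ are positive. Given the labels, the instances follow the planted experiment of Lemma 3. In the null problem, the examples in $X$ have the same label distribution and follow the null experiment, up to total variation $O(n^2/N)$ caused by repeated instances. The rest of the sample is independent of these examples and has the same law in both problems, so it can be treated as the test's own randomness.

Apply Lemma 3 and average over the labels. In the planted problem, the evaluator outputs a hypothesis with probability at most
$$2(n/k)^{1/4}(2m^{-1/6})^{1/2}+o(1)=O(\ell^{-3/4})+o(1)=o(1).$$
But the planted target always belongs to $C$, so this probability must be $1-o(1)$. This is a contradiction. □

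Theorems 1 and 2 together answer the question of the introduction.

**Corollary 1** *Fix $\epsilon\in(0,1/2)$ and $A\ge1/6$, and let $\delta=m^{-A}$. Let $\epsilon_B$ be the infimum of the $\epsilon'$ such that every class with an $(m,\epsilon,\delta/2)$-learner has an $(m,\epsilon',\delta)$-evaluator. Then*
$$\epsilon_B=\epsilon+\tilde\Theta(m^{-1/3}).$$

### 3.5 Another Look at the Exponent

Informally, $n-k$ positive examples confine $v$ to about $k$ dimensions. In those dimensions a new positive instance has one degree of freedom fewer than a new negative instance. Its squared length is smaller by about 1, against fluctuations of about $\sqrt k$. This gives an advantage of about $k^{-1/2}$ on every prediction. Lemma 4 shows that no distribution can take the advantage away without offering the learner another one. Lemma 3 shows that the sample nevertheless holds too little evidence that the advantage exists.

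An adversary can enlarge $k$ by supplying fewer positive examples, at a cost of about $k/n$ in error. The two effects balance at $k\approx n^{2/3}$. The hold-out strikes the same balance: reserving $k$ examples costs $k/m$ in training and leaves an uncertainty of $k^{-1/2}$ in testing.

The lower bound also limits generalization bounds. Suppose an algorithm returns a hypothesis together with an upper bound on its error, valid with probability $1-m^{-1/6}$ for every target and distribution. Let it report a bad bias whenever that bound exceeds $\epsilon+\Delta$. The proof of Theorem 2 shows that it does so with probability $1-o(1)$ in the planted problem, although error $\epsilon$ is achievable there. This holds whether the bound comes from cross-validation, stability, compression or a PAC-Bayesian argument.

## 4 Related Work

The model and the train-then-test construction are due to [Chrisman 89]. Theorem 1 adds only the familiar device of diluting a distribution with one heavy point, as in [Ehrenfeucht *et al.* 89]. Optimal *pac* bounds [Hanneke 16] imply that, for fixed $\epsilon$, bias evaluation changes the sample complexity of a nontrivial class by at most a constant factor. Such bounds are too coarse to show whether any price is paid.

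[Blum *et al.* 99] show that cross-validation improves on a single hold-out. [Nachum *et al.* 25, 26] prove lower bounds on the mean squared error of $k$-fold cross-validation, including examples where the improvement is only a constant factor. These results concern a particular estimator. [Luo & Barber 24] give limits for all tests of an algorithm's risk, but the tests must treat the algorithm as a black box.

The closest earlier lower bounds I know are those of [Gastpar *et al.* 24]. They show that no estimator can track the error of certain learners on certain families of distributions. This does not separate Definitions 1 and 2, because an evaluator may change the learner and need only match a worst-case guarantee. A separation requires an advantage that cannot be certified and yet holds with high probability for every target in the class under every distribution. Lemmas 4–6 provide one. I know of no earlier lower bound on the price that exceeds the $m^{-1/2}$ scale of sampling noise.

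Two further ingredients are borrowed. The calculation in Lemma 3 is the standard second-moment method for spiked random matrices (see [Perry *et al.* 18]). The tree class in Lemma 6 follows the idea of [Li *et al.* 01], who showed that classes of VC dimension one can force almost one mistake per sample.

## 5 Conclusion

A learner can be guaranteed an accuracy that no algorithm can confirm from the same data. At every fixed error level, the largest possible gap is $m^{-1/3}$ up to logarithmic factors. A hold-out test is therefore an essentially optimal general method of bias evaluation.

The lower bound requires $\delta\le m^{-1/6}$, and I have not determined the price for constant $\delta$. The learner in Theorem 2 uses unrestricted hypotheses and is not claimed to be efficient. Whether familiar classes such as halfspaces pay the full price also remains open.
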